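# The Price of Time-Varying Input Coefficients in DADS Under Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact state measurement, Deadzone-Adapted Disturbance Suppression (DADS) attenuates the plant state to an assignable level, however large the matched disturbance and however much the positive input coefficients vary. This note shows how much of that property can survive a measurement error. We construct a smooth plant with three states and two inputs for which the smallest asymptotic error that a deterministic causal controller can guarantee has exact order $\beta\eta D$, whenever this product is at least 800. Here $\beta<1$ is the relative variation of the input coefficients, $\eta\le1$ bounds the measurement error and $D$ bounds the disturbance. If the coefficients of the same plant are unknown positive constants and $\eta\le10^{-3}$, one controller drives the state to zero for every bounded disturbance. We also give an explicit, drift-free DADS controller for smoothly stabilizable matched systems, under a growth condition and a known bound on the measurement error. Its asymptotic estimate does not depend on the input coefficients and has the optimal order in $\eta D$ for the constructed plant.

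**Keywords:** Robust Adaptive Control, Measurement Errors, Unknown Input Coefficients, Fundamental Limitations.

## 1. Introduction

A controller that suppresses large disturbances by high gain depends heavily on its sensors. The literature contains several positive results on measurement errors: Lyapunov designs that tolerate sufficiently small errors (see [10, 11, 15]), backstepping designs for strict-feedback systems (see [2]), and gain adaptation with a deadzone for minimum-phase systems of relative degree one (see [4]). The closest negative result that we know is due to Freeman [1]. He exhibited a globally stabilizable system for which no continuous static feedback is globally robust to small sensor errors. These works do not determine how the best achievable accuracy depends on the uncertainty in the actuators.

The DADS scheme, introduced in [5], combines nonlinear damping with a gain that is adapted through a deadzone (an idea that goes back to [13]). Karafyllis and Krstic proved in [6] that, for every smoothly stabilizable control-affine system with matched uncertainties, DADS achieves an assignable asymptotic error with a bounded gain. No bound has to be known for the disturbances, the parameters or the positive, time-varying input coefficients. Extensions to strict-feedback systems and to partial-state feedback are given in [7, 8, 9]. The main theorems of these works assume that the signals used by the controller are measured exactly. The impossibility result in [5] concerns unmatched uncertainties.

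In this note we ask whether the result of [6] extends, with any controller at all, to some fixed positive level of measurement error. It does not, and we compute the order of the loss. We construct a plant covered by [6] for which the optimal asymptotic error $E$ satisfies

$$\frac{\beta\eta D}{400}\le E(\beta,\eta,D)\le10^7\beta\eta D\quad\text{for }\beta\in(0,1),\ \eta\in(0,1],\ \beta\eta D\ge800 \tag{1.1}$$

The lower bound holds for all deterministic causal controllers, including those that know $\beta,\eta,D$ and use unlimited memory and control effort. In contrast, $E=0$ when $\eta\le10^{-3}$ and any one of the three factors is zero. Thus the time variation of the input coefficients, which costs nothing asymptotically in [6], is exactly what makes a small measurement error harmful for this plant. We complement (1.1) with a DADS design for a general class of systems with measurement errors.

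The note is organized as follows. The main results are stated and discussed in Section 2. Section 3 shows that the obstruction also occurs in a quadratic plant. Section 4 contains the proofs.

**Notation and Basic Notions.** We use the following conventions.

* $\mathbb R_+:=[0,+\infty)$. The Euclidean norm of a vector $y$ is $|y|$ and its transpose is $y'$. For $s\in\mathbb R$ we set $s^+=\max(s,0)$, and $\operatorname{sgn}(0)=0$.

* $L^\infty$ and $L^\infty_{loc}$ denote the essentially bounded and the locally essentially bounded measurable functions on $\mathbb R_+$. The essential supremum of $|d|$ is $\|d\|_\infty$.

* A *controller* is a map $\mathcal K:C^0(\mathbb R_+;\mathbb R^n)\to L^\infty_{loc}(\mathbb R_+;\mathbb R^m)$ which is causal: arguments that agree on $[0,T]$ have images that agree a.e. on $[0,T]$.

* The controller receives $\hat y=y+e$, where $y$ is the plant state and the *measurement error* $e$ is continuous. A *closed-loop solution* is a solution of the plant on $\mathbb R_+$ with $u=\mathcal K(y+e)$.

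* Barbălat's Lemma is used in the following form: a uniformly continuous, integrable function on $\mathbb R_+$ tends to zero.

## 2. Main Results

We consider the class of systems studied in [6]:

$$\dot y=f(y)+\sum_{i=1}^m g_i(y)\left(b_iu_i+\varphi_i'(y)\theta+A_i'(y)d\right),\qquad y\in\mathbb R^n \tag{2.1}$$

All mappings are smooth, with $f(0)=0$ and $\varphi_i(0)=0$. The unknown signals $\theta,d,b$ are of class $L^\infty$, and $\inf_{t\ge0}b_i(t)>0$ for $i=1,\dots,m$.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ with $\psi(s)=1$ for $s\le1$ and $\psi(s)=0$ for $s\ge2$. Our plant has state $y=(x,w)\in\mathbb R^2\times\mathbb R$ and is given by

$$\begin{aligned}
\dot x_1&=-\chi(y)x_1-(v_1-v_2)x_2\\
\dot x_2&=-\chi(y)x_2+(v_1-v_2)x_1\\
\dot w&=-w+(v_1+v_2)x_1
\end{aligned}\qquad\quad
\begin{aligned}
v_i&=b_iu_i+d_i\\
\chi(y)&=\psi(w-|x|^2)
\end{aligned} \tag{2.2}$$

It has the form (2.1) with linear $g_1,g_2$ and $\varphi_i\equiv0$. Notice that

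$$\chi(y)<1\ \Rightarrow\ w>1+|x|^2\ge2|x| \tag{2.3}$$

Hence $V(y)=|y|^2/2$ satisfies $\nabla V(y)f(y)=-w^2-\chi(y)|x|^2\le-V(y)$. The unforced plant is therefore globally exponentially stable, and the assumptions of [6] hold in their most favorable form ($\sigma=\Lambda=0$ in the notation of [6]).

Given $\beta\in[0,1)$ and $\eta,D\ge0$, we call the data $(y(0),b,d,e)$ *admissible* if

$$|b_i(t)-1|\le\beta,\qquad|d_i(t)|\le D,\qquad|e(t)|\le\eta\qquad\text{for }t\ge0,\ i=1,2 \tag{2.4}$$

The *optimal asymptotic error* is

$$E(\beta,\eta,D):=\inf_{\mathcal K}\ \sup\ \limsup_{t\to+\infty}|y(t)| \tag{2.5}$$

The supremum is over all admissible data and all corresponding closed-loop solutions. It is set to $+\infty$ if some admissible data give no closed-loop solution.

Our first result is the lower bound.

**Theorem 1:** *Let $\beta\in(0,1)$, $\eta\in(0,1]$ and $D>0$ satisfy $\beta\eta D\ge800$. Then for every controller there exist admissible data and a closed-loop solution of (2.2) for which $\hat y$ is constant and*

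$$|y(t)|\ge\frac{\beta\eta D}{400}\quad\text{for all }t\ge0 \tag{2.6}$$

The next theorem shows that a small variation of the coefficients can be fully exploited, even when their nominal values are unknown.

**Theorem 2:** *For every $\varepsilon>0$ there exists a controller, depending only on $\varepsilon$, with the following property. Suppose that there are constants $\bar b_1,\bar b_2,D>0$, $\beta\in[0,1/10]$ and $\eta\ge0$ such that*

$$|b_i(t)-\bar b_i|\le\beta\bar b_i,\qquad|d_i(t)|\le D,\qquad|e(t)|\le\eta\qquad\text{for }t\ge0,\ i=1,2 \tag{2.7}$$

$$10^3\eta\le\varepsilon,\qquad10^7\beta\eta D\le\varepsilon \tag{2.8}$$

*Then for every $y(0)\in\mathbb R^3$ the plant (2.2) has a unique closed-loop solution, the signals $y,u$ are bounded, and $\limsup_{t\to+\infty}|y(t)|\le\varepsilon$. If $\varepsilon\le1$, then $\lim_{t\to+\infty}y(t)=0$.*

**Remark 1: (a)** Theorem 1 of [6] gives an asymptotic bound that does not depend on the disturbance (the zero practical Output Asymptotic Gain property). By (2.6), no controller has this property for (2.2) once $\beta,\eta>0$, however large a residual constant is accepted.

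**(b)** Take $\beta=0$ and $\varepsilon=1$ in Theorem 2. One controller then achieves $y(t)\to0$ for all constant $b_1,b_2>0$, all bounded $d$ and all $\|e\|_\infty\le10^{-3}$. So the obstruction comes from the variation of the coefficients and not from ignorance of their size. This conclusion concerns the plant (2.2); we do not claim it for every system (2.1).

**(c)** The mechanism has a simple interpretation. In polar coordinates $x=r(\cos\alpha,\sin\alpha)$, the plant reads

$$\dot r=-\chi(y)r,\qquad\dot\alpha=v_1-v_2,\qquad\dot w=-w+r(v_1+v_2)\cos\alpha \tag{2.9}$$

Where $\chi=0$, the variables $\alpha$ and $w/r$ are the heading and one position coordinate of a two-wheeled vehicle, and $b_1,b_2$ model wheel slip. When $r<\eta$, the heading can be hidden from the controller. Slip of relative size $\beta$ can then confine the vehicle to distances of order $1/\beta$, whatever the commands are. For $r$ of order $\beta\eta$, the resulting motion of $w$ is hidden as well. Meanwhile the disturbance acts on $w$ with strength of order $rD$, that is, of order $\beta\eta D$.

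**(d)** The controller of Theorem 2 searches through a list of parameters. Its purpose is to show that (2.6) has the right order, and we give no transient estimate for it. The numerical constants are not optimized.

We next return to the general system (2.1) and give an explicit design.

**Assumption (A):** *There exist smooth functions $k_1,\dots,k_m$ and smooth, positive definite, radially unbounded functions $V,Q$ such that, with $h_i:=\nabla V g_i$,*

$$\nabla V(y)f(y)+\sum_{i=1}^mk_i(y)h_i(y)\le-Q(y)\quad\text{for all }y\in\mathbb R^n \tag{2.10}$$

This is a restatement of Assumption (A) in [6]. Select locally Lipschitz functions $\ell,N:\mathbb R^n\to\mathbb R_+$ such that, for $i=1,\dots,m$,

$$|\nabla h_i(y)|\le\ell(\hat y),\qquad|k_i(y)|+|\varphi_i(y)|+|A_i(y)|\le N(\hat y)\qquad\text{whenever }|y-\hat y|\le1 \tag{2.11}$$

Such functions always exist: one can maximize the left-hand sides over $i$ and over the unit ball centered at $\hat y$.

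**Assumption (B):** *The function $H(y):=2m\max_{|e|\le1}\left(\ell(y+e)N(y+e)\right)$ satisfies $H(y)/Q(y)\to0$ as $|y|\to+\infty$.*

Under Assumption (B), the following quantity is finite for all $s_1,s_2\ge0$:

$$\Omega(s_1,s_2):=\max\{V(y):Q(y)\le s_1H(y)+s_2\} \tag{2.12}$$

For constants $\eta\in[0,1]$ and $\varepsilon,\Gamma>0$, consider the feedback law

$$u_i=-\exp(z)N(\hat y)\,\omega_i,\qquad\omega_i:=N(\hat y)\operatorname{sgn}(h_i(\hat y))\left(|h_i(\hat y)|-\eta\ell(\hat y)\right)^+ \tag{2.13}$$

$$\dot\mu=-\mu+\sum_{i=1}^m|\omega_i|,\qquad\dot z=\Gamma\exp(-z)(\mu-\varepsilon)^+ \tag{2.14}$$

This controller has two deadzones. The one in (2.13) switches an input off unless the sign of $h_i(y)$ is certain. The one in (2.14) acts on the filtered signal $\mu$, rather than on $V$ as in [6]. High gain can always make $\mu$ small, whereas Theorem 1 shows that it cannot always make $V$ small.

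**Theorem 3:** *Suppose that Assumptions (A) and (B) hold and that $\|e\|_\infty\le\eta$. Define $M:=\max(1,\|\theta\|_\infty,\|d\|_\infty)$ and $B:=\min_i\inf_{t\ge0}b_i(t)>0$. Then for every initial condition $(y_0,\mu_0,z_0)\in\mathbb R^n\times\mathbb R_+\times\mathbb R$, the solution of (2.1), (2.13), (2.14) exists for all $t\ge0$, the signals $y,\mu,z,u$ are bounded, and*

$$V(y(t))\le\max\left(V(y_0),\ \Omega\left(\eta M,\frac{mM^2}{2B\exp(z_0)}\right)\right)\quad\text{for all }t\ge0 \tag{2.15}$$

$$\limsup_{t\to+\infty}V(y(t))\le\varepsilon M+\Omega(\eta M,\varepsilon M) \tag{2.16}$$

The three theorems together give the announced law.

**Corollary 1:** *For the plant (2.2), estimate (1.1) holds. Moreover, $E(\beta,\eta,D)=0$ in each of the following cases: (i) $D=0$; (ii) $\eta=0$; (iii) $\beta\le1/10$, $\eta\le10^{-3}$ and $\beta\eta D\le10^{-7}$.*

**Remark 2: (a)** The right-hand side of (2.16) involves neither the input coefficients nor the initial condition. The only bound that the controller uses is $\eta$.

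**(b)** For the plant (2.2) with $\varepsilon=\eta$ and $\eta D\ge1$, estimate (2.16) gives $\limsup_{t\to+\infty}|y(t)|\le15\eta D$ (see the proof of Corollary 1). By Theorem 1, for each fixed $\beta\in(0,1)$ no controller has a better order as $\eta D\to+\infty$. Other plants may allow better estimates than (2.16).

**(c)** Assumption (B) holds for the uncertain double integrator in [6]. There $V,Q$ are quadratic, $\ell$ can be taken constant and $N$ grows linearly.

## 3. Example: a quadratic plant

The function $\psi$ in (2.2) is smooth but not analytic. To see that the obstruction does not depend on this feature, consider

$$\begin{aligned}
\dot x_1&=(w-1)x_1-(v_1-v_2)x_2\\
\dot x_2&=(w-1)x_2+(v_1-v_2)x_1\\
\dot w&=-w-|x|^2+(v_1+v_2)x_1
\end{aligned}\qquad\quad v_i=b_iu_i+d_i \tag{3.1}$$

Here $V(y)=|y|^2/2$ satisfies $\nabla V(y)f(y)=-2V(y)$. Thus, with exact measurement, the controller of [6] achieves any prescribed positive asymptotic error. With measurement errors we have the following result.

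**Proposition 1:** *Let $\beta\in(0,1)$, $\eta\in(0,1]$ and $D>0$ satisfy $\beta\eta D\ge500^2$. Then for every controller there exist admissible data and a closed-loop solution of (3.1) with*

$$\limsup_{t\to+\infty}|y(t)|\ge\frac{\sqrt{\beta\eta D}}{500} \tag{3.2}$$

The upper bound of Remark 2(b) also holds for (3.1), with the same proof. We do not determine the exact order of the optimal error for this plant.

## 4. Proofs of Main Results

Both (2.2) and (3.1) satisfy $\frac{d}{dt}|y|^2\le|v_1+v_2||y|^2$, so their solutions exist on $\mathbb R_+$ for every $v\in L^\infty_{loc}$. If $x(0)\ne0$, then $x(t)\neq0$ for all $t$ and the polar angle satisfies $\dot\alpha=v_1-v_2$.

The lower bounds rest on the following lemma. Its second step is the familiar greedy choice of signs that keeps partial sums bounded.

**Lemma 1:** *Consider (2.2) or (3.1) with a fixed initial state $y_0$ for which $x(0)\ne0$. Let $\beta\in(0,1)$, $D>0$, and let $Z(t,y)$ be of class $C^1$ for $t\ge0$, $x\ne0$, with $Z(0,y_0)=0$. Write $\zeta(t)=Z(t,y(t))$. Suppose that, for every $v\in L^\infty_{loc}$ and $T>0$,*

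$$|\zeta|\le\frac{80}{\beta}\text{ on }[0,T]\ \Rightarrow\ \left|\dot\zeta-(v_1+v_2)\cos\alpha\right|\le\frac D2\text{ a.e. on }[0,T] \tag{4.1}$$

*Then for every $u\in L^\infty_{loc}$ there exist measurable $b:\mathbb R_+\to[1-\beta,1+\beta]^2$ and $d:\mathbb R_+\to[-D,D]^2$ such that $|\zeta(t)|\le80/\beta$ for all $t\ge0$.*

**Proof:** Set $S:=2\pi/\beta$.

*Step 1: One block.* Let $t_0\ge0$, the angle $\alpha(t_0)$ and a sign $\sigma\in\{-1,1\}$ be given. We construct $t_2>t_0$ and signals $b,d$ on $[t_0,t_2)$ such that $I(t):=\int_{t_0}^t(v_1+v_2)\cos\alpha\,ds$ satisfies

$$|I(t)|+\frac D2(t-t_0)\le6S\ \text{ on }[t_0,t_2],\qquad\sigma I(t_2)\ge\frac D2(t_2-t_0) \tag{4.2}$$

Define $t_1>t_0$ by

$$\int_{t_0}^{t_1}\left(\beta(|u_1|+|u_2|)+2D\right)ds=\pi \tag{4.3}$$

For $t\ge t_1$ define

$$\Theta(t):=\int_{t_1}^t(u_1-u_2)\,ds,\qquad P(t):=\int_{t_1}^t(u_1+u_2)(\cos\Theta,-\sin\Theta)'\,ds$$

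Let $t_2>t_1$ be the first time at which $|P(t)|+D(t-t_1)=2S$. The objects $t_1,t_2,\Theta,P$ do not depend on $b$ or $d$.

Take two orthogonal unit vectors that each make the angle $\pi/4$ with $\sigma P(t_2)$ (any orthonormal pair if $P(t_2)=0$). Their polar angles $\alpha_\pm$ satisfy $|\cos(\alpha_++\Theta)|+|\cos(\alpha_-+\Theta)|\ge1$. Hence one of these angles, denoted by $\bar\alpha$, satisfies

$$\sigma(\cos\bar\alpha,\sin\bar\alpha)P(t_2)=\frac{|P(t_2)|}{\sqrt2},\qquad\int_{t_1}^{t_2}|\cos(\bar\alpha+\Theta)|\,ds\ge\frac{t_2-t_1}2 \tag{4.4}$$

On $[t_0,t_1)$ we use, with a constant $\nu\in[-1,1]$,

$$b_1=1+\nu\beta\operatorname{sgn}(u_1),\qquad b_2=1-\nu\beta\operatorname{sgn}(u_2),\qquad d_1=-d_2=\nu D$$

By (4.3), $\alpha(t_1)=\alpha(t_0)+\int_{t_0}^{t_1}(u_1-u_2)\,ds+\nu\pi$. We select $\nu$ so that $\alpha(t_1)=\bar\alpha$ modulo $2\pi$. Since $|v_1+v_2|\le2(|u_1|+|u_2|)$, equation (4.3) also gives

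$$|I(t)|+\frac D2(t-t_0)\le S\quad\text{on }[t_0,t_1] \tag{4.5}$$

On $[t_1,t_2)$ we use $b_1=b_2=1$ and $d_1=d_2=\sigma D\operatorname{sgn}(\cos(\bar\alpha+\Theta))$. Then $\alpha=\bar\alpha+\Theta$ modulo $2\pi$, and

$$I(t)-I(t_1)=(\cos\bar\alpha,\sin\bar\alpha)P(t)+2\sigma D\int_{t_1}^t|\cos(\bar\alpha+\Theta)|\,ds$$

The definition of $t_2$ and (4.4) yield

$$|I(t)-I(t_1)|+\frac D2(t-t_1)\le|P(t)|+\frac{5D}2(t-t_1)\le5S\quad\text{on }[t_1,t_2]$$

$$\sigma\left(I(t_2)-I(t_1)\right)-\frac D2(t_2-t_1)\ge\frac{|P(t_2)|}{\sqrt2}+\frac D2(t_2-t_1)\ge S$$

These two inequalities and (4.5) give (4.2).

*Step 2: Concatenation.* Suppose that $b,d$ are defined on $[0,t_0)$, with $|\zeta|\le12S$ on $[0,t_0]$ and $|\zeta(t_0)|\le6S$. This is true for $t_0=0$. Apply Step 1 with a sign $\sigma$ for which $\sigma\zeta(t_0)\le0$.

Let $T$ be the largest time in $[t_0,t_2]$ such that $|\zeta|\le80/\beta$ on $[0,T]$. By (4.1) and (4.2), we have $|\zeta(t)-\zeta(t_0)|\le6S$ on $[t_0,T]$. Thus $|\zeta|\le12S=24\pi/\beta<80/\beta$ on this interval, and continuity forces $T=t_2$.

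Using (4.1) and (4.2) again, we get $0\le\sigma(\zeta(t_2)-\zeta(t_0))\le6S$. Since $-6S\le\sigma\zeta(t_0)\le0$, it follows that $|\zeta(t_2)|\le6S$. The construction can therefore be repeated from $t_2$. By (4.3) and local boundedness of $u$, a bounded interval contains only finitely many blocks. Hence the blocks cover $\mathbb R_+$. ◁

**Proof of Theorem 1:** Define

$$R:=\frac{\beta\eta D}{200}-1\ge3,\qquad r_0:=\frac{\beta\eta}{100},\qquad y_0:=(r_0,0,R),\qquad Z(t,y):=\frac{w-R}{r_0}$$

We verify (4.1). Suppose that $|\zeta|\le80/\beta$ on $[0,T]$. Then $|w-R|\le0.8\eta$ there. By (2.9), $r\le r_0\le0.01$, so $w-r^2\ge2$. Consequently $\chi(y)=0$ and $r=r_0$ on $[0,T]$, and (2.9) gives

$$\left|\dot\zeta-(v_1+v_2)\cos\alpha\right|=\frac{|w|}{r_0}\le\frac{R+1}{r_0}=\frac D2$$

Given a controller $\mathcal K$, let $y^*(t)\equiv(0,0,R)$ and $u:=\mathcal K(y^*)$. Let $b,d$ be provided by Lemma 1 for this $u$, and let $y$ be the corresponding solution of (2.2). The continuous function $e:=y^*-y$ satisfies $|e|\le r_0+0.8\eta\le\eta$, so the data are admissible. Since $\mathcal K(y+e)=\mathcal K(y^*)=u$, the function $y$ is a closed-loop solution. Finally,

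$$|y(t)|\ge R-1=\frac{\beta\eta D}{200}-2\ge\frac{\beta\eta D}{400}$$

which is (2.6). ◁

**Proof of Proposition 1:** Define $R:=\sqrt{\beta\eta D}/500\ge1$, $r_0:=\beta\eta/1600$, $L:=80/\beta$ and $y_0:=(r_0,0,1+R)$. Set

$$w^*(t):=1+R\cos(Rt),\qquad q:=\ln(r/r_0)-\sin(Rt),\qquad Z(t,y):=\frac{w-w^*(t)}r+Lq$$

For (3.1) we have $\dot r=(w-1)r$. Hence $\dot q=w-w^*=r(\zeta-Lq)$, with $q(0)=0$.

Suppose that $|\zeta|\le L$ on $[0,T]$. Then $q\dot q\le0$ whenever $|q|\ge1$, so $|q|\le1$ on $[0,T]$. Since $\exp(2)<8$, we obtain

$$\frac{r_0}8\le r\le8r_0=\frac{\beta\eta}{200},\qquad|w-w^*|\le2Lr\le0.8\eta \tag{4.6}$$

Direct differentiation gives

$$r\left(\dot\zeta-(v_1+v_2)\cos\alpha\right)=-w-r^2-\dot w^*-(w-w^*)(w-1)+Lr(w-w^*)$$

By (4.6), the absolute value of the right-hand side is at most $(R+2)+1+R^2+(R+1)+1\le8R^2$. Since $8R^2/r\le64R^2/r_0\le D/2$, implication (4.1) holds.

We now apply Lemma 1 with $u:=\mathcal K(y^*)$, where $y^*(t):=(0,0,w^*(t))$, and we set $e:=y^*-y$. Then (4.6) holds for all $t\ge0$, so $|e|\le\eta$. As before, $y$ is a closed-loop solution. Moreover, $\limsup_{t\to+\infty}w(t)\ge1+R-0.8\ge R$. ◁

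**Proof of Theorem 2:** The controller borrows two known ideas: switching through a list of candidates until failures stop (see [3, 12]), and placing the measured variable in the phase of an oscillation (see [14]).

*Step 1: The controller.* Set $R:=\varepsilon/4$, so that $\eta\le R/250$. Let $\hat w$ be the third component of $\hat y$. Fix an enumeration of all vectors $(c_1,c_2,a,\gamma,\kappa)$ with positive rational entries. The controller starts with the first vector and alternates between two phases, beginning with a rest phase at $t=0$.

In a *rest phase* that starts at $t_0$, we set $u=0$. The phase ends at the first time $t_1>t_0$, if there is one, at which

$$\hat w(t_1)=R+(\hat w(t_0))^+\exp(-(t_1-t_0)) \tag{4.7}$$

In the *active phase* that starts at $t_1$, we set $W:=\hat w(t_1)\ge R$, $\lambda:=\kappa W$, $K:=\lambda/(8a\gamma)$ and

$$u_1=\frac{c_1K}2(s+\gamma),\qquad u_2=\frac{c_2K}2(s-\gamma),\qquad s(t):=\cos\left(\frac{\hat w(t)+2\lambda(t-t_1)}a\right) \tag{4.8}$$

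The phase ends at the first time at which one of the inequalities

$$R/2<\hat w(t)<2W-\lambda(t-t_1) \tag{4.9}$$

is violated. Its duration is therefore less than $2/\kappa$. The phase is a *success* if it ends with $\hat w=R/2$, and a *failure* otherwise. After a failure, the controller moves to the next vector in the list.

Every phase has positive length. If $\hat w$ has a finite left limit at $T<+\infty$, the switching times cannot accumulate at $T$. Indeed, (4.7) would then give $\hat w(T^-)=R+(\hat w(T^-))^+$, which is impossible. Hence these rules define a controller. In closed loop, the solution exists and is unique within each phase, because $u$ is bounded there and Lipschitz in $y$.

Call a vector *good* if

$$8\eta\le a\le\frac R{30},\qquad\gamma\le\frac12,\qquad2^{15}a\gamma D\le R,\qquad\max_{i=1,2}\sup_{t\ge0}|c_ib_i(t)-1|\le\frac\gamma4,\qquad\kappa\ge\max\left(3,\frac{64aD}R\right) \tag{4.10}$$

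Our assumptions give $8\eta<R/30$, $4\beta<1/2$ and $2^{15}(8\eta)(4\beta)D<R$. So a good vector exists: take $a$ slightly above $8\eta$, $\gamma$ slightly above $4\beta$, $c_i$ close to $1/\bar b_i$ and $\kappa$ large.

*Step 2: An active phase starts only if $r=|x|$ is large enough.* Consider a completed rest phase $[t_0,t_1]$ and set $q(t):=w(t)-(\hat w(t_0))^+\exp(-(t-t_0))$. On this phase,

$$\dot q\le-q+2Dr,\qquad q\le R+\eta,\qquad q(t_0)\le\eta,\qquad q(t_1)\ge R-\eta$$

Since $\dot r\ge-r$, we have $r(t)\le\exp(t_1-t)r(t_1)$ for $t\le t_1$. Integrating the inequality for $\dot q$ over $[\max(t_0,t_1-1),t_1]$, we get

$$R-\eta\le\max\left(\eta,\exp(-1)(R+\eta)\right)+2Dr(t_1)$$

Hence $r(t_1)\ge R/(4D)$. If the current vector is good, the next active phase lasts less than $2/3$. Since $\exp(-2/3)>1/2$, throughout that phase we have

$$r(t)\ge\frac R{8D} \tag{4.11}$$

*Step 3: A good vector never fails.* Consider an active phase with a good vector. By (4.10), $\gamma K=\lambda/(8a)\ge8D$. Moreover, $|s+\gamma|+|s-\gamma|\le2$. It follows from (4.8) and (4.10) that both $|v_1-v_2-\gamma K|$ and $|v_1+v_2-Ks|$ are at most $\gamma K/4+2D\le\gamma K/2$.

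Define $\xi(t):=(w(t)+2\lambda(t-t_1))/a$. Then $|s-\cos\xi|\le\eta/a\le1/8$, and we obtain

$$\frac\lambda{16a}\le\dot\alpha\le\frac{3\lambda}{16a},\qquad|v_1+v_2-K\cos\xi|\le\frac{3K}8 \tag{4.12}$$

Let $J$ be a subinterval of the phase on which $\sigma\cos\alpha\ge0$ for a fixed $\sigma\in\{-1,1\}$. Select a continuous, $2\pi$-periodic function $j:\mathbb R\to[0,5]$ with mean value 1 that vanishes outside the set $\{\xi:\sigma\cos\xi\le-1/\sqrt2\}$. This is possible because that set occupies a quarter of each period. A primitive $G$ of $j$ satisfies

$$|G(\xi_2)-G(\xi_1)-(\xi_2-\xi_1)|\le2\pi\quad\text{for all }\xi_1,\xi_2\in\mathbb R \tag{4.13}$$

At a.e. time in $J$ with $j(\xi)>0$, estimate (4.12) gives $\sigma(v_1+v_2)\le-K/4$. We also have $w>0$ by (4.9), and $Kr/4\ge128\lambda$ by (4.10) and (4.11). At such times, (2.9) therefore gives

$$a\dot\xi\le2\lambda\left(1-64|\cos\alpha|\right)$$

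Consequently, a.e. on $J$, the derivative of $aG(\xi(t))$ is at most $10\lambda$, and it is non-positive when $|\cos\alpha|\ge1/64$.

On $J$ the angle $\alpha$ stays between two consecutive zeros of the cosine. In that range, the angles with $|\cos\alpha|<1/64$ have measure $2\arcsin(1/64)\le\pi/64$. By (4.12), the time spent at these angles is at most $\pi a/(4\lambda)$. Thus $aG(\xi)$ increases by at most $5\pi a/2$ over $J$. By (4.13), $a\xi$ increases by at most $9\pi a/2$ over $J$.

By (4.12), the zeros of $\cos\alpha$ divide $[t_1,t]$ into at most $2+3\lambda(t-t_1)/(16\pi a)$ such subintervals. Summing over them, we get

$$w(t)-w(t_1)+2\lambda(t-t_1)\le9\pi a+\frac{27}{32}\lambda(t-t_1)\le29a+\lambda(t-t_1)$$

Since $2\eta+29a<30a\le R\le W$, we conclude that $\hat w(t)<2W-\lambda(t-t_1)$ up to and including the end of the phase. The phase is a success.

*Step 4: Conclusion.* By Step 3, the controller never passes the first good vector in the list. Hence there are finitely many failures. A rest phase that follows a success starts with $\hat w=R/2$. Therefore $\hat w\le3R/2$ on that phase, while $W\le3R/2$ and $\hat w\le3R$ on the next active phase.

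It follows that $u$ is bounded. Since $r$ is non-increasing, (2.2) shows that $y$ and $\dot y$ are bounded as well. By Step 1, the switching times do not accumulate, and the solution exists on $\mathbb R_+$.

If there are infinitely many phases, then $\hat w\le3R$ eventually. Otherwise the last phase is a rest phase, and $\limsup_{t\to+\infty}\hat w(t)\le R$. In both cases,

$$\limsup_{t\to+\infty}w(t)\le3R+\eta \tag{4.14}$$

We distinguish two cases according to the limit of $r$.

*Case 1:* $r(t)\to0$. Since $v$ is bounded, (2.9) gives $w(t)\to0$. Hence $y(t)\to0$.

*Case 2:* $r(t)$ has a positive limit. By (2.9), $\chi(y(t))$ is integrable, and by Barbălat's Lemma it tends to zero. By (2.3), eventually $w>1$ and $|y|\le\frac{\sqrt5}2w$. Then (4.14) gives $\limsup_{t\to+\infty}|y(t)|\le4R=\varepsilon$. If $\varepsilon\le1$, this case cannot occur, because $3R+\eta<1$. ◁

**Proof of Theorem 3:** The right-hand side of the closed-loop system is locally Lipschitz in $(y,\mu,z)$, so there is a unique maximal solution. Along it, $\mu\ge0$ and $z$ is non-decreasing.

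By (2.11) and the mean value theorem, $|h_i(\hat y)-h_i(y)|\le\eta\ell(\hat y)$. Definition (2.13) then gives

$$N(\hat y)\,\omega_ih_i(y)\ge\omega_i^2,\qquad N(\hat y)|h_i(y)|\le|\omega_i|+2\eta\ell(\hat y)N(\hat y)$$

Moreover, $|-k_i(y)+\varphi_i'(y)\theta+A_i'(y)d|\le MN(\hat y)$. Combining these inequalities with (2.1) and (2.10), we obtain a.e.

$$\dot V\le-Q(y)+\eta MH(y)+M\sum_{i=1}^m|\omega_i|-B\exp(z)|\omega|^2 \tag{4.15}$$

Young's inequality gives

$$\dot V\le-Q(y)+\eta MH(y)+\frac{mM^2}{2B\exp(z_0)}-\frac B2\exp(z)|\omega|^2 \tag{4.16}$$

Estimate (2.15) follows from (4.16) and (2.12) on the interval of existence. Hence $y,\omega,\mu$ are bounded and $\exp(z)$ grows at most linearly. The solution therefore exists on $\mathbb R_+$.

We next show that $z$ is bounded. Integrating (4.16) over $[t,t+1]$, we find a constant $C$, independent of $t$, such that

$$\int_t^{t+1}|\omega|^2ds\le C\exp(-z(t))$$

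If $z(t)\to+\infty$, the Cauchy-Schwarz inequality gives $\int_t^{t+1}\sum_i|\omega_i|\,ds\to0$. The variation of constants formula for (2.14) then gives $\mu(t)\to0$. Thus $\dot z=0$ eventually, which is a contradiction. Consequently $z$ and $u$ are bounded.

It follows that $(\mu-\varepsilon)^+$ is integrable. Since $\dot\mu$ is bounded, Barbălat's Lemma gives $\limsup_{t\to+\infty}\mu(t)\le\varepsilon$.

Finally, fix $\delta>0$ and define $U:=V(y)-M\mu\le V(y)$. By (2.14) and (4.15), for a.e. sufficiently large $t$,

$$\dot U\le-Q(y)+\eta MH(y)+M(\varepsilon+\delta)$$

If $U>\Omega_\delta:=\Omega(\eta M,(\varepsilon+2\delta)M)$, then $V(y)>\Omega_\delta$, and (2.12) gives $\dot U\le-M\delta$. Therefore $U\le\Omega_\delta$ eventually, and $\limsup_{t\to+\infty}V(y(t))\le\varepsilon M+\Omega_\delta$. The sets in (2.12) are compact and nested, so $\Omega_\delta\to\Omega(\eta M,\varepsilon M)$ as $\delta\to0^+$. This proves (2.16). ◁

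**Proof of Corollary 1:** The lower bound in (1.1) follows from Theorem 1. For $\beta\le1/10$, the upper bound follows from Theorem 2 with $\bar b_i=1$ and $\varepsilon=10^7\beta\eta D$.

For $\beta>1/10$ we use Theorem 3 with $\varepsilon=\eta$, $V=Q=|y|^2/2$ and $k_i\equiv0$. The following calculation needs only $\eta\le1\le\eta D$. Since $h_1=h_2=wx_1$, we can take $N\equiv1$ and $\ell(\hat y)=|\hat y|+1$. Then $H(y)=4(|y|+2)$, and Assumption (B) holds.

Set $s:=\sqrt2\,\eta D$, so that $s\ge\max(1,\eta M)$. The inequality $Q(y)\le sH(y)+s$ implies $|y|\le(4+\sqrt{34})s$. Hence (2.16) gives

$$\limsup_{t\to+\infty}|y(t)|^2\le2s+(4+\sqrt{34})^2s^2\le100s^2$$

Thus $\limsup_{t\to+\infty}|y(t)|\le15\eta D$, which is at most $150\beta\eta D$ when $\beta>1/10$.

In case (i), take $u=0$. In case (ii), use Theorem 3 with $\eta=0$. Its estimate becomes $\limsup_{t\to+\infty}V(y(t))\le2\varepsilon M$, where $\varepsilon>0$ is arbitrary. Case (iii) is Theorem 2 with $\varepsilon=1$. ◁
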